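# Optimal nonparametric tests for Cox processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest power with which a Cox process can be told from a Poisson process on the basis of $n$ independent paths. The mean function is unknown and merely continuous, and the random part of the intensity has Sobolev smoothness $s>0$. The departure from the Poisson model is measured by the variance carried by the first $r$ principal components of the intensity. The separation rate is $n^{-2s/(4s+1)}$, and we compute the exact limit of the minimax power. For $r=\infty$, a weighted comparison of variance and mean is optimal. For finite $r$ it is not: the minimax power reaches 1 at an explicit finite threshold. Above this threshold the smoothness need not be known, and the usual iterated-logarithm price of adaptation disappears. The threshold also equals, constant included, the local minimax risk for estimating the principal components.

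## 1 Introduction

When a sequence of events is recorded several times under the same conditions, its arrival rate may change from one record to the next because of unobserved covariates. The standard model for this situation is the Cox process: given a random cumulative intensity $\Lambda$, the counting process $N=(N_t)_{t\in[0,T]}$ is Poisson with cumulative intensity $\Lambda$. It is used for insurance claims, photon arrivals, spike trains and telephone calls. We refer to the books by Kingman (1993) and Last and Penrose (2017) for background.

The first statistical question is whether $\Lambda$ is random at all. Cadre, Massiot and Truquet (2016) address it from $n$ independent paths, without using any covariate, by comparing the empirical variance and mean of $N_t$. Their tests are consistent, and detect a random perturbation of fixed shape as soon as its variance is large compared with $n^{-1/2}$. This leaves open what can be detected when the shape is unknown, and whether comparing variance and mean is the best one can do. In finite-dimensional models, the theory of Neyman's $C(\alpha)$ test supports that comparison (see Gu, 2016).

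In this paper, we answer both questions with exact constants. Suppose that the first $r$ principal components of the relative intensity carry a variance of at least $\rho_n(\theta)$, an explicit multiple of $(\theta^2/n)^{2s/(4s+1)}$. We show that the minimax power at level $\alpha$ converges to
$$\Phi\Big(\sqrt{-\tfrac{r^2}{2}\log\big(1-\tfrac{\theta^2}{r^2}\big)}-q_{1-\alpha}\Big)\ \text{ if }\theta<r,\qquad\text{and to }1\ \text{ if }\theta\ge r.$$
Here $\Phi$ and $q_{1-\alpha}$ are the $\mathcal N(0,1)$ distribution function and quantile. The optimally weighted overdispersion test only achieves $\Phi(\theta/\sqrt2-q_{1-\alpha})$. We also show that the threshold $\theta=r$ governs two other problems: adaptation to unknown smoothness, and estimation of the hidden effects.

Two lines of earlier work are closest to ours. The first is sharp nonparametric testing, which goes back to Ermakov (1990), whose weights we use. It was developed for Poisson intensities by Ingster and Kutoyants (2007), and for Gaussian covariance matrices by Butucea and Zgheib (2016). In that theory the power stays below 1 at every finite multiple of the rate. Moreover, adaptation costs a power of $\log\log n$ (Spokoiny, 1996; see Fromont et al., 2011, for Poisson processes).

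The second line concerns spiked Gaussian covariance matrices, whose phase transition is due to Baik et al. (2005). The logarithmic expression above is the one found by Onatski et al. (2014) for rotation-invariant tests of sphericity against $r$ equal spikes. Banerjee and Ma (2018) recover it from cycle statistics and the second moment method of Janson (1995), and we borrow this strategy. Those papers treat Gaussian vectors whose dimension is proportional to $n$, with a given prior or an invariance. Here the alternative is nonparametric and of arbitrary rank, each path has a bounded expected number of points, and the mean function is an infinite-dimensional nuisance. To our knowledge, no minimax result was available for this problem. The complementary problem, with the Cox model as null hypothesis, is studied by Petrillo (2026).

The paper is organized in the following way. Section 2 presents the statistics and the results, all of which are asymptotic. Sections 3 to 6 contain the proofs.

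## 2 Optimal tests for Cox processes

### 2.1 Principle of the test

We fix $L>0$ and $M\ge1$. The mean function $m(t)=\mathbb EN_t$ is continuous with $m(T)=L$, and is otherwise unknown. With $F=m/L$, we assume that
$$\Lambda(t)=L\int_0^{F(t)}(1+\Delta_u)\,\mathrm du,$$
where $(\Delta_u)_{u\in[0,1]}$ is a measurable centered process such that $-1\le\Delta\le M$. The null hypothesis is $\mathbf H_0$: $\Delta=0$, that is, $N$ is a Poisson process.

Let $\Gamma$ be the operator on $L^2[0,1]$ with kernel $\Gamma(u,v)=\mathbb E\Delta_u\Delta_v$. For $g\in L^2[0,1]$,
$$\operatorname{var}\int g(F)\,\mathrm dN-\int g(F)^2\,\mathrm dm=L^2\langle g,\Gamma g\rangle .$$
For a nonnegative operator $Q$ and $r\in\{1,2,\dots,\infty\}$, let $h_r(Q)$ be the sum of its $r$ largest eigenvalues. Up to the factor $L^2$, $h_1(\Gamma)$ is the largest overdispersion of a normalized weighted count. At the other end, $h_\infty(\Gamma)=\operatorname{tr}\Gamma=\mathbb E\int\Delta^2$.

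We now estimate the overdispersion in many directions at once. Put aside three blocks of $n_0=\lfloor n/\log n\rfloor$ paths, and call the other paths $N^{(1)},\dots,N^{(n')}$. Let $\hat m_1$ and $\hat m_2$ be the empirical mean functions of the first two blocks. The third block is used only for Theorem 2.4. Set $\hat L=\hat m_1(T)$ and $\hat F=\hat m_1/\hat L$. Procedures are defined arbitrarily when $\hat L=0$.

Let $e_0=1$, $e_j(u)=\sqrt2\cos(2\pi ju)$ and $e_{-j}(u)=\sqrt2\sin(2\pi ju)$ for $j\ge1$. A *weight* is a nonzero, even, compactly supported $C^\infty$ function $w:\mathbb R\to[0,1]$. A *bandwidth* is a number $k\in[n^{c_0},n^{1-c_0}]$, where $c_0>0$ is fixed and as small as needed. Define
$$\phi(t)=\frac1{\hat L}\Big(w(j/k)^{1/2}e_j\big(\hat F(t)\big)\Big)_{j:\,w(j/k)>0},\qquad \xi_i=\int\phi\,\mathrm d(N^{(i)}-\hat m_2),$$
$$A_i=\xi_i\xi_i^\top-\int\phi\phi^\top\,\mathrm dN^{(i)}.$$
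The matrix $A_i$ is a "variance minus mean" computed from one path. Writing $(n')_\ell=n'(n'-1)\cdots(n'-\ell+1)$, our statistics are
$$P_\ell=\frac1{(n')_\ell}\sum_{i_1,\dots,i_\ell\text{ distinct}}A_{i_1}\cdots A_{i_\ell},\qquad U_\ell=\operatorname{tr}P_\ell .$$
Thus $U_1$ is a weighted overdispersion statistic, and $U_\ell$ estimates the sum of the $\ell$-th powers of the overdispersions. The noise level is
$$\tau=\frac1L\Big(\frac kn\int w^2\Big)^{1/2},$$
and $\hat\tau$ is obtained by replacing $L$ with $\hat L$.

**Theorem 2.1.** *Under $\mathbf H_0$, for every weight, every sequence of bandwidths and every $p\ge1$,*
$$\Big(\frac{U_\ell}{\sqrt{2\ell}\,\hat\tau^\ell}\Big)_{\ell\le p}\xrightarrow{\rm(law)}\mathcal N(0,\mathrm{Id}_p).$$

### 2.2 Testing $\mathbf H_0$ vs $\mathbf H_1^n$

For $s,R>0$, consider the Sobolev condition
$$\sum_{j\in\mathbb Z}|j|^{2s}\,\mathbb E\langle\Delta,e_j\rangle^2\le R^2. \tag{2.1}$$
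For $\theta>0$, put
$$\rho_n(\theta)=\big((4s+1)R^2\big)^{\frac1{4s+1}}\Big(\frac{(4s+1)\,\theta^2}{(2s+1)L^2n}\Big)^{\frac{2s}{4s+1}},\qquad k_n=\Big(\frac{(4s+1)R^2}{\rho_n(\theta)}\Big)^{\frac1{2s}} .$$
The alternative is
$$\mathbf H_1^n:\quad\text{(2.1) holds and }h_r(\Gamma)\ge\rho_n(\theta).$$
It does not restrict the rank of $\Gamma$. A test is a statistic $\Psi$ with values in $[0,1]$. It has level $\alpha\in(0,1)$ if $\sup_{\mathbf H_0}\mathbb E\Psi\le\alpha$. The minimax power is
$$\beta_n=\sup_{\Psi\text{ of level }\alpha}\ \inf_{\mathbf H_1^n}\mathbb E\Psi .$$
For finite $r$, let $V_r(\theta)=\big(-\frac{r^2}2\log(1-\theta^2/r^2)\big)^{1/2}$ if $\theta<r$, and $V_r(\theta)=\infty$ otherwise. Let $V_\infty(\theta)=\theta/\sqrt2$.

**Theorem 2.2.** *Let $s,R,\theta>0$ and $1\le r\le\infty$.*

*(i) We have $\lim_{n\to\infty}\beta_n=\Phi\big(V_r(\theta)-q_{1-\alpha}\big)$.*

*(ii) For every weight and every bandwidth of order $k_n$,*
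$$\limsup_{n\to\infty}\ \inf_{\mathbf H_1^n}\mathbb P\big(U_1>\sqrt2\,\hat\tau\,q_{1-\alpha}\big)\le\Phi\big(\theta/\sqrt2-q_{1-\alpha}\big).$$

The tests behind (i) are explicit. Let $w_s(x)=(1-|x|^{2s})_+$. Say that a weight is *$\varepsilon$-close* to $w_s$ if it is supported in $[-1,1]$ and $\sup|w-w_s|\le\varepsilon$. Take such a weight, $k=k_n$, $\theta_1\in(0,\theta)$ and $p\ge1$. Set $\mu_\ell=\theta_1^\ell r^{1-\ell}$, with $\mu_1=\theta_1$ and $\mu_2=\mu_3=\dots=0$ if $r=\infty$. Define
$$X=\frac1V\sum_{\ell\le p}\frac{\mu_\ell U_\ell}{2\ell\,\hat\tau^\ell},\qquad\text{where }V^2=\sum_{\ell\le p}\frac{\mu_\ell^2}{2\ell}, \tag{2.2}$$
except that $X=+\infty$ when $U_1>\hat\tau\log n$. The region $\{X>q_{1-\alpha}\}$ has asymptotic level $\alpha$. Its worst-case power comes arbitrarily close to the limit in (i) when $p$ is large, $\theta_1$ is near $\theta$ and $\varepsilon$ is small.

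Hence $U_1$ is optimal if, and only if, $r=\infty$. For instance, when $r=\theta=1$ and $\alpha=0.05$, the bound in (ii) is about $0.17$, whereas the minimax power tends to 1.

**Remark.** The tests of Cadre et al. (2016) rely on the drift $\sqrt n\,(\operatorname{var}N_t-m(t))$. Let $\Delta=\rho_n^{1/2}\zeta e_j$, with a random sign $\zeta$ and $j=\lfloor(R^2/\rho_n)^{1/(2s)}\rfloor$. This process satisfies $\mathbf H_1^n$, yet the drift is $O(k_n^{-3/2})$ uniformly in $t$, however large $\theta$ is.

### 2.3 Unknown smoothness

Fix $0<s_0<s_1$ and $0<R_0\le R_1$. Define $\beta_n^{\rm ad}$ like $\beta_n$, with $\mathbf H_1^n$ replaced by the union of these alternatives over $(s,R)\in[s_0,s_1]\times[R_0,R_1]$. Each pair $(s,R)$ keeps its own separation $\rho_n(\theta)$.

**Theorem 2.3.** *(i) If $\theta<r\le\infty$, then $\beta_n^{\rm ad}\to\alpha$.*

*(ii) If $\theta>r$, then $\beta_n^{\rm ad}\to1$.*

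For finite $r$, ignorance of the smoothness thus destroys all power below the threshold, but does not move the threshold. For $r=\infty$, adaptation at the rate $n^{-2s/(4s+1)}$ is impossible, as in the classical theory.

### 2.4 Recovering the hidden effects

After rejecting $\mathbf H_0$, one wants to know in which directions the intensity fluctuates. Let $r<\infty$. An estimator consists of $r$ bounded functions on $[0,T]$ computed from the data. We identify $L^2(\mathrm dF)$ with $L^2[0,1]$ through $F$, and let $\hat\Pi$ be the orthogonal projection on the span of these functions. The loss is $h_r(\Gamma)-\operatorname{tr}(\hat\Pi\Gamma)$. This is the excess reconstruction error of principal component analysis (see Reiß and Wahl, 2020), which makes sense without any eigengap.

**Theorem 2.4.** *Fix $C_0\ge1$, and let $\mathcal C_n$ be the class of processes satisfying (2.1) and $\operatorname{tr}\Gamma\le C_0\rho_n(r)$. Then*
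$$\inf_{\hat\Pi}\ \sup_{\mathcal C_n}\ \mathbb E\big[h_r(\Gamma)-\operatorname{tr}(\hat\Pi\Gamma)\big]=(1+o(1))\,\rho_n(r).$$

Near the Poisson model, the estimation risk is therefore exactly the detection threshold. In the Gaussian white noise model, the two do not even have the same order. The estimator is built from $P_\ell$ with $\ell$ large, in the spirit of the self-avoiding walk estimators of Hopkins and Steurer (2017). Here and in Theorem 2.3 we take $\ell=\lfloor\sqrt{\log n}\rfloor$, and we do not address fast computation.

## 3 Proof of Theorem 2.1

The statistics depend only on the order of the jump times and on the paths they belong to. Almost surely, the map $F$ preserves this order. We may therefore assume in all the proofs that $T=1$ and $m(t)=Lt$. We view $[0,1]$ as a circle.

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms, and $\preceq$ for the order on symmetric operators. Constants $C,c>0$ may change from line to line. They do not depend on $n$, $k$, $\ell$ or the law of $\Delta$. **The letter $\eta$ stands for any bound of the form $Cn^{-c}$.** We always take $\ell\le\sqrt{\log n}$. Then $(n')_\ell\sim n^\ell$ uniformly, and the factors $C^\ell$, $\ell!$ and $(\log n)^{C\ell}$ are $n^{o(1)}$, so that $\eta$ absorbs them.

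Let $\varphi=L\phi$, a vector of dimension $d\le Ck$. Set
$$Gf=\int\varphi(u)f(u)\,\mathrm du,\qquad K=G^*G,\qquad\delta=L^{-1}\int\varphi\,\mathrm d(m-\hat m_2),\qquad\nu=\mathrm du+\mathrm d\hat m_2 .$$
The kernel of $K$ is $K(u,v)=\varphi(u)^\top\varphi(v)$. Let $K_0$ be the operator defined by $K_0e_j=w(j/k)e_j$.

### 3.1 Auxiliary results

**Lemma 3.1.** *There is an event $\Omega_n$, determined by the first two blocks and of probability at least $1-\eta$, on which:*

*(i) $|\hat L-L|\le\eta$, $\nu([0,1])\le C$, $\sup|K|\le Ck$ and $\sup_u\int|K(u,v)|\,\nu(\mathrm dv)\le C$;*

*(ii) $\|K-K_0\|\le\eta$ and $\big|\|K\|_2^2-k\int w^2\big|\le\eta k$;*

*(iii) $|\delta|^2\le\eta\tau$.*

**Proof.** Cut the circle into $J=\lceil n^{1-c_0/2}\rceil$ equal cells. Given $\Delta$, the count of a path in a cell is Poisson with mean at most $C/J$. By Bernstein's inequality, $\hat m_1$ and $\hat m_2$ give every cell the mass $L/J$ up to a relative error $n^{-c_0/8}$, except with probability $4J\exp(-cn_0J^{-1}n^{-c_0/4})\le\eta$. Since $k/J\le\eta$, we then have for all arcs $I$ and $i=1,2$,
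$$\big|\hat m_i(I)-L|I|\big|\le\eta\,(|I|+1/k). \tag{3.1}$$

We have $K_0(u,v)=\kappa(u-v)$ and $K(u,v)=(L/\hat L)^2\kappa(\hat F(u)-\hat F(v))$, where $\kappa(x)=\sum_jw(j/k)e^{2\pi\mathrm ijx}$. As $w$ is smooth, Poisson summation gives
$$|\kappa(x)|+|\kappa'(x)|/k\le Ck(1+k|x|)^{-3},\qquad|x|\le1/2.$$
Let $x\in[-1/2,1/2]$ represent $u-v$. By (3.1), $\hat F(u)-\hat F(v)$ equals $x$ modulo 1, up to an error $\eta(|x|+1/k)$. Hence
$$|K(u,v)-K_0(u,v)|\le\eta k(1+k|x|)^{-2}.$$
Since $\nu$ gives mass at most $C/k$ to arcs of length $1/k$, (i) follows. So does (ii), by the Schur test and $\|K_0\|_2^2=k\int w^2+O(1)$.

Finally, condition on a first block satisfying (3.1). Then $\delta$ is an average of $n_0$ independent centered vectors with second moment at most $Ck$. By Markov's inequality, $|\delta|^2\le(k/n)^{3/4}\le\eta\tau$ with probability at least $1-\eta$. $\square$

Until the end of this subsection, we condition on the first two blocks and assume that $\Omega_n$ holds. The $A_i$ are then independent copies of a matrix $A$.

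Given $\Delta$, let $I_1$ and $I_2$ be the single and double integrals with respect to $N-\Lambda$. Recall that $I_2(f\otimes g)=I_1(f)I_1(g)-\int fg\,\mathrm dN$. Conditionally on $\Delta$, these integrals are centered and orthogonal. Their second moments are $\int f^2\,\mathrm d\Lambda$ for $I_1(f)$ and $2\int\tilde f^2\,\mathrm d\Lambda^{\otimes2}$ for $I_2(f)$, where $\tilde f$ is the symmetrization of $f$ (Last and Penrose, 2017, Chapter 12). With $\chi=G\Delta+\delta$, which satisfies $|\chi|\le C$, we have
$$A=L^{-2}I_2(\varphi\otimes\varphi)+L^{-1}\big(I_1(\varphi)\chi^\top+\chi I_1(\varphi)^\top\big)+\chi\chi^\top. \tag{3.2}$$
Since $\|G\|\le C$ and $\mathrm d\Lambda\le C\,\mathrm du$, it follows that for every matrix $Q$,
$$B:=\mathbb EA=G\Gamma G^*+\delta\delta^\top,\qquad\mathbb E(\operatorname{tr}QA)^2\le C\|Q\|_2^2 . \tag{3.3}$$

Define $\bar P_\ell$ and $\bar U_\ell$ like $P_\ell$ and $U_\ell$, with $\bar A_i=A_i-B$ in place of $A_i$, and let $\bar P_0=\mathrm{Id}$. We shall use the condition
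$$\operatorname{tr}\Gamma\le\tau\log^2n . \tag{3.4}$$

**Lemma 3.2.** *Under (3.4), for $\ell\le\sqrt{\log n}$ and $x\in\mathbb R^d$,*
$$\mathbb E\big(U_\ell-\operatorname{tr}B^\ell-\bar U_\ell\big)^2\le\eta\tau^{2\ell},\qquad\mathbb E\Big|P_\ell x-\sum_{j=0}^\ell\bar P_jB^{\ell-j}x\Big|^2\le\eta\tau^{2\ell}|x|^2 .$$

**Proof.** Let $\mathcal Q$ be a scalar or vector $j$-linear function of $j$ matrices, and let $|\mathcal Q|$ be the Euclidean norm of its array of coefficients. By (3.3), the covariance operator of $A$ has norm at most $C$. Taking tensor powers, $\mathbb E|\mathcal Q(\bar A_1,\dots,\bar A_j)|^2\le C^j|\mathcal Q|^2$. Terms with different sets of indices are orthogonal. Hence the average of $\mathcal Q(\bar A_{i_1},\dots,\bar A_{i_j})$ over distinct indices has second moment at most $j!\,C^jn^{-j}|\mathcal Q|^2$.

Substituting $A_i=B+\bar A_i$ writes $P_\ell$ as a sum of $2^\ell$ averages of words
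$$B^{p_0}\bar A_{i_1}B^{p_1}\cdots\bar A_{i_j}B^{p_j},\qquad p_0+\dots+p_j=\ell-j.$$
For $j\ge1$, the trace of such a word and its action on $x$ have respectively
$$|\mathcal Q|^2=\|B^{p_0+p_j}\|_2^2\prod_{a=1}^{j-1}\|B^{p_a}\|_2^2\qquad\text{and}\qquad|\mathcal Q|^2=|B^{p_j}x|^2\prod_{a=0}^{j-1}\|B^{p_a}\|_2^2 .$$
Now $\|B^0\|_2^2\le Ck$, while $\|B^p\|_2\le(\operatorname{tr}B)^p\le(C\tau\log^2n)^p$ for $p\ge1$. In every word that is not subtracted in the statement, one of the $j$ Hilbert–Schmidt factors has a positive exponent. Its second moment is thus at most $n^{o(1)}n^{-j}k^{j-1}\tau^{2(\ell-j)}\le\eta\tau^{2\ell}$, times $|x|^2$ in the second case. $\square$

**Lemma 3.3.** *Under (3.4), $\mathbb E\bar U_\ell^2\le C\ell\tau^{2\ell}$ for $\ell\le\sqrt{\log n}$. Moreover, for fixed $p$,*
$$\big(\bar U_\ell/(\sqrt{2\ell}\,\tau^\ell)\big)_{\ell\le p}\xrightarrow{\rm(law)}\mathcal N(0,\mathrm{Id}_p)$$
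*along every sequence of laws satisfying (3.4) and of outcomes in $\Omega_n$.*

**Proof.** *Step 1: diagrams.* Let $N^{[2]}$ count the ordered pairs of distinct jumps of $N$, and put
$$Z=L^{-2}\big(N^{[2]}-N\otimes\hat m_2-\hat m_2\otimes N+\hat m_2\otimes\hat m_2\big),\qquad\bar Z=Z-\mathbb EZ .$$
Then $\bar A=\int\varphi(u)\varphi(v)^\top\bar Z(\mathrm du,\mathrm dv)$. With $u_{\ell+1}=u_1$,
$$\operatorname{tr}(\bar A_{i_1}\cdots\bar A_{i_\ell})=\int\prod_{a=1}^\ell K(v_a,u_{a+1})\prod_{a=1}^\ell\bar Z_{i_a}(\mathrm du_a,\mathrm dv_a).$$
We call this a *cycle*, and each pair of variables $(u_a,v_a)$ a *slot*.

Consider $\mathbb E\,\bar U_{\ell_1}\cdots\bar U_{\ell_q}$, which has $S=\sum\ell_i$ slots. Sort the slots into *groups* according to their path index. Two slots of the same cycle lie in different groups. By centering, we may assume that each group has at least two slots. A partition into $b\le S/2$ groups has coefficient $(n')_b/\prod(n')_{\ell_i}\sim n^{b-S}$.

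Within a group, expand the product of the $\bar Z$'s. Merge the variables that sit at the same jump of $N$, and leave alone those integrated against deterministic measures. We call the resulting classes *points*. The two variables of a slot are never merged. The factorial moment measure of order $j$ of $N$ has density $L^j\mathbb E\prod_{i\le j}(1+\Delta_{t_i})\le C^j$. So for each pattern of merging, the expectation is a signed measure dominated by a constant times a product of copies of $\nu$, one for each point. If a group has two slots and only two points, this measure comes from $N^{[2]}\otimes N^{[2]}$ alone, and equals
$$L^{-2}\big(1+\Gamma(u,v)\big)\,\mathrm du\,\mathrm dv . \tag{3.5}$$
A *diagram* is a choice of groups and points.

*Step 2: order of a diagram.* Let $\mathcal G$ be the multigraph whose vertices are the points and whose $S$ edges are the factors $K$. Suppose it has $y$ vertices and $z$ components. Choose a spanning forest, bound the $S-y+z$ other edges by $Ck$, and integrate from the leaves using Lemma 3.1(i). After division by $\tau^S$, the diagram contributes at most a constant times
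$$n^{b-S}k^{S-y+z}(k/n)^{-S/2}=(k/n)^{S/2-b}\,k^{-(y-z-b)}. \tag{3.6}$$

Let $\mathcal H$ be the bipartite multigraph whose nodes are the $b$ groups and the $z$ components of $\mathcal G$. Its edges are the $y$ points, each of which joins its group to its component. In a cycle, the points of $u_1,v_1,\dots,u_\ell,v_\ell$ are distinct. Moreover $u_a,v_a$ share a group, and $v_a,u_{a+1}$ share a component. Each cycle thus defines a closed trail of $\mathcal H$, and these trails cover $\mathcal H$. Every component of $\mathcal H$ therefore contains a circuit, so that $y\ge z+b$. Consequently, (3.6) is at most $\eta$ unless $b=S/2$ and $y=z+b$.

*Step 3: leading diagrams.* In that case each component of $\mathcal H$ has exactly one circuit, and every closed trail in the component is that circuit. Since each group has two slots, exactly two cycles run through it. The leading diagrams are thus obtained by pairing cycles of equal length, and identifying the two cycles of each pair point by point. For length $\ell$ there are $2\ell$ identifications, given by a starting slot and a direction. By (3.5), each of them yields the factor
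$$n^{-\ell}L^{-2\ell}\int\prod_{a=1}^\ell K(v_a,u_{a+1})^2\big(1+\Gamma(u_a,v_a)\big)\,\mathrm du_a\,\mathrm dv_a .$$
We have $|\Gamma(u,v)|\le M\,\Gamma(u,u)^{1/2}$ and $\sup_u\int K(u,v)^2\,\mathrm dv\le Ck$. Removing the terms $\Gamma$ therefore changes the integral by at most $(Ck)^\ell(\operatorname{tr}\Gamma)^{1/2}\le\eta k^\ell$. By Lemma 3.1(ii), the factor is $(1+o(1))\tau^{2\ell}$.

The joint moments thus converge to those given by Wick's formula, which proves the convergence in law. For $\mathbb E\bar U_\ell^2$, there are at most $\ell!\,7^\ell$ diagrams and the constant in (3.6) is $C^\ell$. The computation then holds uniformly for $\ell\le\sqrt{\log n}$. $\square$

### 3.2 Proof of Theorem 2.1

Under $\mathbf H_0$ we have $\Gamma=0$. On $\Omega_n$, $\operatorname{tr}B^\ell=|\delta|^{2\ell}\le\eta\tau^\ell$ and $(\hat\tau/\tau)^\ell\to1$. Lemmas 3.2 and 3.3 give the result. $\square$

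## 4 Proof of Theorem 2.2

Write $\rho=\rho_n(\theta)$. Let $\tau_s$ be the value of $\tau$ for $w=w_s$ and $k=k_n$. Since $\int w_s^2=16s^2/((2s+1)(4s+1))$, the definitions give
$$R^2k_n^{-2s}=\frac\rho{4s+1},\qquad\theta\tau_s=\frac{4s\,\rho}{4s+1},\qquad\theta^2=\frac{2s+1}{4s+1}\,\frac{nL^2\rho^2}{k_n}. \tag{4.1}$$
Note that $k_n$ is of order $n^{1/(4s+1)}$.

### 4.1 Auxiliary results

**Lemma 4.1.** *Assume (2.1). Let $w$ be $\varepsilon$-close to $w_s$, with $\varepsilon\le1/2$, and let $k_n\le k\le(1+\varepsilon)k_n$. On $\Omega_n$, for $1\le r\le\infty$,*
$$h_r(B)\ge h_r(G\Gamma G^*)\ge(1-\varepsilon-\eta)\,h_r(\Gamma)-\frac\rho{4s+1}. \tag{4.2}$$
*Moreover, uniformly for $(s,R)$ in compact subsets of $(0,\infty)^2$:*

*(i) if $\theta_1<\theta$ and $\varepsilon$ is small enough, then $h_r(B)\ge\theta_1\tau$ under $\mathbf H_1^n$ for large $n$;*

*(ii) $\mathbb P(U_1>\hat\tau\log n)\to1$, uniformly over the laws for which (3.4) fails.*

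**Proof.** Let $\Gamma_r\preceq\Gamma$ retain the $r$ leading eigenvalues of $\Gamma$. Then $h_r(G\Gamma G^*)\ge\operatorname{tr}(K\Gamma_r)$. Now use Lemma 3.1(ii), the bound $w(j/k)\ge1-\varepsilon-|j/k|^{2s}$, and (2.1), to get (4.2).

Part (i) follows from (4.1), because $\tau/\tau_s\to1$ as $\varepsilon\to0$, uniformly in $n$. If (3.4) fails, (4.2) with $r=\infty$ gives $\operatorname{tr}B\ge\frac14\tau\log^2n$ for large $n$. By (3.3), $U_1$ has conditional mean $\operatorname{tr}B$ and conditional variance at most $Cd/n\le C\tau^2$. Chebyshev's inequality gives (ii). $\square$

**Lemma 4.2.** *Let $X$ be defined by (2.2), with $\varepsilon$ small enough. Under $\mathbf H_0$, the law of $X$ does not depend on $F$ and converges to $\mathcal N(0,1)$. For all $x\in\mathbb R$,*
$$\liminf_{n\to\infty}\ \inf_{\mathbf H_1^n}\mathbb P(X>x)\ge\Phi(V-x).$$

**Proof.** The first claim follows from Theorem 2.1 and the time change of Section 3. For the second, we may assume (3.4) by Lemma 4.1(ii). Since $B\succeq0$, Jensen's inequality and Lemma 4.1(i) give, for finite $r$,
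$$\operatorname{tr}B^\ell\ge r\big(h_r(B)/r\big)^\ell\ge\mu_\ell\tau^\ell.$$
The bound $\operatorname{tr}B^\ell\ge\mu_\ell\tau^\ell$ also holds for $r=\infty$. By Lemmas 3.2 and 3.3, along any sequence of alternatives, $X$ is at least $V$ plus a variable that converges in law to $\mathcal N(0,1)$. $\square$

We now construct a prior on $\mathbf H_1^n$. Let $r<\infty$ and $\theta_2>\theta$. The density $\omega=w_s/\int w_s$ satisfies
$$\int|x|^{2s}\omega=\frac1{4s+1},\qquad\int\omega^2=\frac{2s+1}{4s+1}.$$
Contract it slightly towards 0, then approximate it by an even step density vanishing near 0. This gives finitely many numbers $0<x_0<x_1<\cdots$ and masses $\omega_i\ge0$ of sum 1 such that
$$\sum_i\omega_ix_i^{2s}\le\frac1{4s+1},\qquad\sum_i\frac{\omega_i^2}{2(x_i-x_{i-1})}<\frac{\theta_2^2}{\theta^2}\,\frac{2s+1}{4s+1}. \tag{4.3}$$
Let $E_i$ be the span of the $e_j$ with $x_{i-1}k_n<|j|\le x_ik_n$, and let $d_i$ be its dimension. By (4.1) and (4.3),
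$$\lim_{n\to\infty}nL^2\rho^2\sum_i\omega_i^2/d_i<\theta_2^2 . \tag{4.4}$$
Draw independent uniform orthonormal frames $(g_{i,1},\dots,g_{i,r})$ in the spaces $E_i$, and set
$$f_a=\sum_i(\rho\omega_i/r)^{1/2}g_{i,a},\qquad\Delta=\sum_{a=1}^r\zeta_af_a .$$
The family $f=(f_a)$ is the parameter. The $\zeta_a$ are independent uniform signs, drawn afresh for each path. The covariance $\Gamma_f=\sum_af_a\otimes f_a$ satisfies $h_r(\Gamma_f)=\operatorname{tr}\Gamma_f=\rho$, and (2.1) holds by (4.1) and (4.3).

Each $g_{i,a}(u)$ is distributed as $\sqrt{d_i}$ times a coordinate of a uniform point on the unit sphere. It therefore has sub-Gaussian tails with an absolute constant. A trigonometric polynomial of degree $O(k_n)$ is bounded by twice its maximum modulus on a grid of $O(k_n)$ points. Hence $\sum_a\sup|f_a|\le C(\rho\log n)^{1/2}$ with probability tending to 1.

The prior is the law of $f$ conditioned on $\sum_a\sup|f_a|\le1$. It is carried by $\mathbf H_1^n$. The conditioning multiplies expectations of nonnegative variables by at most $1+o(1)$.

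Let $\mathbb E_0$ refer to the Poisson process of rate $L$. Let $\mathcal L_f$ be the likelihood ratio of the $n$ paths under $f$, and let $\mathcal L$ be its average under the prior.

**Lemma 4.3.** *If $\theta_2<r$, then $\limsup\mathbb E_0\mathcal L^2\le e^{V_r(\theta_2)^2}$. Moreover, for two independent draws $f,f'$ from the prior,*
$$\mathbb E\big[\operatorname{tr}(\Gamma_f\Gamma_{f'})\,\mathbb E_0\mathcal L_f\mathcal L_{f'}\big]\le C/n .$$

**Proof.** For deterministic $\Delta$ and $\Delta'$, the product of the two one-path likelihood ratios has $\mathbb E_0$-mean $\exp(L\langle\Delta,\Delta'\rangle)$. Let $Q=(L\langle f_a,f'_b\rangle)_{a,b\le r}$, whose entries are bounded by $L\rho\to0$. Then, uniformly,
$$\mathbb E_0\mathcal L_f\mathcal L_{f'}=\big(\mathbb E_{\zeta,\zeta'}\cosh(\zeta^\top Q\zeta')\big)^n\le\exp\big((1+o(1))\,n\|Q\|_2^2/2\big).$$

Before conditioning, $Q=(L\rho/r)\sum_i\omega_iY_i$. The $Y_i$ are independent, and $Y_i$ is distributed as the $r\times r$ corner of a Haar orthogonal matrix of size $d_i$. Put $d_i'=d_i-2r-1$. For $d_i\ge2r$, this corner has a density proportional to $\det(\mathrm{Id}-Y^\top Y)^{d_i'/2}$ on $\{\|Y\|<1\}$ (Eaton, 1989, Chapter 7).

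This function is at most $\exp(-d_i'\|Y\|_2^2/2)$. By dominated convergence after rescaling, the ratio of the integrals of the two functions tends to 1. The law of $Y_i$ is therefore at most $1+o(1)$ times that of a matrix of independent $\mathcal N(0,1/d_i')$ entries.

Consequently, the law of $\sqrt n\,Q$ is at most $1+o(1)$ times that of a matrix of independent centered normal entries. By (4.4), their common variance has a limit smaller than $\theta_2^2/r^2<1$. A Gaussian integral gives
$$\limsup\mathbb E_0\mathcal L^2\le(1-\theta_2^2/r^2)^{-r^2/2}=e^{V_r(\theta_2)^2}.$$
The second claim follows in the same way, since $\operatorname{tr}(\Gamma_f\Gamma_{f'})=\|Q\|_2^2/L^2$. $\square$

### 4.2 Proof of Theorem 2.2

*(i)* Write $q=q_{1-\alpha}$. By Lemma 4.2, for $x>q$ the test $\mathbf 1_{\{X>x\}}$ has level $\alpha$ for large $n$. Thus $\liminf\beta_n\ge\Phi(V-q)$. As $p\to\infty$ and $\theta_1\uparrow\theta$, we have $V\to V_r(\theta)$. Hence $\liminf\beta_n\ge\Phi(V_r(\theta)-q)$, which settles the case $\theta\ge r$.

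Now let $\theta<\theta_2<r<\infty$. We show that $\mathcal L$ is close to a function of $X$. For $t>0$, let $g(x)=\exp(V\min(x,t)-V^2/2)$, and let $Y$ be standard normal. The function $g$ is bounded, continuous and nondecreasing, and $\mathbb E_0\mathcal Lg(X)\ge\inf_{\mathbf H_1^n}\mathbb Eg(X)$. Lemmas 4.2 and 4.3 thus give
$$\limsup\mathbb E_0\big(\mathcal L-g(X)\big)^2\le e^{V_r(\theta_2)^2}-2\mathbb Eg(Y+V)+\mathbb Eg(Y)^2 .$$
The right-hand side tends to $e^{V_r(\theta_2)^2}-e^{V^2}$ as $t\to\infty$. For every test $\Psi$ of level $\alpha$,
$$\mathbb E_0\Psi g(X)\le\alpha g(q)+\mathbb E_0\big(g(X)-g(q)\big)_+\longrightarrow\mathbb Eg(Y)\mathbf 1_{\{Y>q\}}\le\Phi(V-q).$$
Since $\inf_{\mathbf H_1^n}\mathbb E\Psi\le\mathbb E_0\Psi\mathcal L$, we obtain
$$\limsup\beta_n\le\Phi(V-q)+\big(e^{V_r(\theta_2)^2}-e^{V^2}\big)^{1/2}.$$
Letting $p\to\infty$, $\theta_1\uparrow\theta$ and $\theta_2\downarrow\theta$ gives the result for finite $r$.

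The alternative for $r=\infty$ contains the alternative for each finite $r$, and $V_r(\theta)\to\theta/\sqrt2$ as $r\to\infty$. This gives the upper bound for $r=\infty$.

*(ii)* Use the prior with $r=1$ and any $\theta_2>\theta$. It is carried by $\mathbf H_1^n$ for every $r$. Before conditioning, $\mathbb E\langle e_j,\Gamma_fe_j\rangle=\rho\omega_i/d_i$ for $e_j\in E_i$. By the Cauchy–Schwarz inequality and (4.4), some $f$ in its support satisfies, for large $n$,
$$\operatorname{tr}(K_0\Gamma_f)\le(1+o(1))\|K_0\|_2\,\rho\Big(\sum_i\omega_i^2/d_i\Big)^{1/2}\le\theta_2\tau .$$
For this alternative, (3.4) holds and $\operatorname{tr}B\le(\theta_2+o(1))\tau$. Apply Lemma 3.3 to $U_1=\operatorname{tr}B+\bar U_1$, and let $\theta_2\downarrow\theta$. $\square$

## 5 Proof of Theorem 2.3

*(i)* By the inclusion of the alternatives, we may assume that $r$ is finite. Fix $\theta_2\in(\theta,r)$ and $J$ distinct values of $s$. Let $\mathcal L_1,\dots,\mathcal L_J$ be the corresponding averaged likelihood ratios.

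Each prior uses only frequencies between two positive multiples of $n^{1/(4s+1)}$. For large $n$ these ranges are disjoint, so $\mathbb E_0\mathcal L_i\mathcal L_j=1$ for $i\ne j$. By Lemma 4.3, the variance of $J^{-1}\sum_i\mathcal L_i$ under $\mathbb E_0$ is at most $e^{V_r(\theta_2)^2}/J+o(1)$. Thus
$$\limsup\beta_n^{\rm ad}\le\alpha+\big(e^{V_r(\theta_2)^2}/J\big)^{1/2}.$$
Let $J\to\infty$. The constant test gives $\beta_n^{\rm ad}\ge\alpha$.

*(ii)* Fix $\theta_1\in(r,\theta)$, and take $\varepsilon$ as in Lemma 4.1(i). Choose finitely many weights such that each $w_s$, $s\in[s_0,s_1]$, has an $\varepsilon$-close one among them. Let $k$ range over the powers of $1+\varepsilon$ in $[n^{c_0},n^{1-c_0}]$. With $\ell=\lfloor\sqrt{\log n}\rfloor$, reject $\mathbf H_0$ if
$$U_1>\hat\tau\log n\quad\text{or}\quad U_\ell>\hat\tau^\ell\log n$$
for at least one of these $O(\log n)$ pairs $(w,k)$.

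Under $\mathbf H_0$, Lemmas 3.1 to 3.3 and Markov's inequality bound the rejection probability of each pair by $C\ell/\log^2n+\eta$. The level therefore tends to 0.

Under an alternative with parameters $(s,R)$, take a pair to which Lemma 4.1 applies. If (3.4) fails, the first condition holds with probability tending to 1. Otherwise,
$$\operatorname{tr}B^\ell\ge(\theta_1/r)^\ell\tau^\ell,\qquad\mathbb E(U_\ell-\operatorname{tr}B^\ell)^2\le C\ell\tau^{2\ell}$$
conditionally on an outcome in $\Omega_n$. As $(\theta_1/r)^\ell/\log n\to\infty$, the second condition holds with probability tending to 1. All these bounds are uniform. $\square$

## 6 Proof of Theorem 2.4

Let $D$ be the $d\times d$ diagonal matrix with entries $w(j/k)>0$, and put $G_1=D^{-1/2}G$. Choose a weight $w_1$ equal to 1 on the support of $w$. We shrink $\Omega_n$ so that Lemma 3.1 also holds for the weights $w^2$ and $w_1$. The operator $G_1$ consists of some of the coordinates of the operator $G$ associated with $w_1$. Hence, on $\Omega_n$,
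$$\|G_1\|^2\le1+\eta,\qquad GG^*\preceq(1+\eta)D. \tag{6.1}$$

### 6.1 Auxiliary results

As in Section 3.1, we condition on an outcome in $\Omega_n$.

**Lemma 6.1.** *Under (3.4), uniformly in $0\le j\le\sqrt{\log n}$ and $x\in\mathbb R^d$,*
$$\mathbb E|D^{1/2}\bar P_jx|^2\le(1+o(1))\,\tau^{2j}|x|^2 .$$

**Proof.** The case $j=0$ is clear. For $j\ge1$, summing over the permutations $\pi$ of $\{1,\dots,j\}$,
$$\mathbb E|D^{1/2}\bar P_jx|^2=\frac1{(n')_j}\sum_\pi\mathbb E\big[x^\top\bar A_j\cdots\bar A_1D\bar A_{\pi(1)}\cdots\bar A_{\pi(j)}x\big].$$
Put $g=\varphi^\top x$. The Schur test in $L^2(\nu)$ and Lemma 3.1(i) give $\int g^2\,\mathrm d\nu\le C|x|^2$.

Suppose first that $\pi$ is not the identity, and expand in diagrams as in Lemma 3.3. The graph $\mathcal G$ has $j-1$ edges from each of the two products. It also has a middle edge $\varphi^\top D\varphi$, which is the kernel associated with $w^2$. All degrees are at most 2, so the circuits are disjoint. Only the middle edge can be a loop.

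There are thus at most $j$ circuits. Equality requires that the middle edge be a loop, and that each edge of the first product be doubled by an edge of the second. This forces $\pi(1)=1$, then $\pi(2)=2$, and so on. Our diagrams therefore have at most $j-1$ circuits.

Bound the end factors by $|g(v)g(v')|\le(g(v)^2+g(v')^2)/2$, and integrate along a spanning forest towards the point carrying $g^2$. Each diagram is at most $C^jk^{j-1}|x|^2$. These permutations thus contribute at most $\eta\tau^{2j}|x|^2$ in total.

For the identity, the expectation is $x^\top\mathcal S^j(D)x$, where $\mathcal S(Q)=\mathbb E\bar AQ\bar A$. We claim that for $Q\succeq0$,
$$\mathcal S(Q)\preceq L^{-2}\operatorname{tr}(QD)\,D+\eta k\|Q\|\,\mathrm{Id}. \tag{6.2}$$
Indeed, $x^\top\mathcal S(Q)x\le\mathbb E|Q^{1/2}Ax|^2$, and the three terms of (3.2) are orthogonal. The last two contribute at most $Ck\|Q\||x|^2\,\mathbb E|\chi|^2$, where $\mathbb E|\chi|^2=\operatorname{tr}B\le\eta$. The first contributes
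$$L^{-2}\iint|Q^{1/2}\varphi(u)|^2g(v)^2\big(1+\Gamma(u,v)\big)\,\mathrm du\,\mathrm dv+L^{-2}\,\mathbb E\big|Q^{1/2}G\big(g(1+\Delta)\big)\big|^2 .$$
The last term is at most $C\|Q\||x|^2$. The part involving $\Gamma$ is at most $Ck\|Q\||x|^2(\operatorname{tr}\Gamma)^{1/2}$. What remains is $L^{-2}\operatorname{tr}(QGG^*)\,x^\top GG^*x$, so (6.1) yields (6.2).

The map $\mathcal S$ preserves order, and $\mathcal S(\mathrm{Id})\preceq Ck\,\mathrm{Id}$. By induction,
$$\mathcal S^j(D)\preceq(L^{-2}\operatorname{tr}D^2)^jD+\eta(Ck)^j\,\mathrm{Id}.$$
Since $L^{-2}\operatorname{tr}D^2=n\tau^2(1+O(1/k))$ and $D\preceq\mathrm{Id}$, the lemma follows. $\square$

From now on, $\ell=\lfloor\sqrt{\log n}\rfloor$ and $d_0=\lfloor k/\log^4n\rfloor$. Let $\Pi_1$ be the projection on the $d_0$ leading left singular vectors of $H=D^{1/2}P_\ell$. Put $\Sigma=G_1\Gamma G_1^*$.

**Lemma 6.2.** *Uniformly over the laws such that $\operatorname{tr}\Gamma\le C\tau$,*
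$$\mathbb E\,h_r(\Pi_1\Sigma\Pi_1)\ge h_r(G\Gamma G^*)-(1+o(1))\,r\tau .$$

**Proof.** Apply Lemmas 3.2 and 6.1 to the vectors of an orthonormal basis. As the terms involving different $\bar P_j$ are orthogonal,
$$\mathbb E\|H\|_2^2\le C\sum_{j=0}^\ell\tau^{2j}\|B^{\ell-j}\|_2^2+\eta k\tau^{2\ell}\le Ck\tau^{2\ell}.$$
Since $\|(\mathrm{Id}-\Pi_1)H\|^2\le\|H\|_2^2/d_0$, we get
$$\mathbb E\|(\mathrm{Id}-\Pi_1)H\|^2\le C\tau^{2\ell}\log^4n . \tag{6.3}$$

Let $\psi_1,\dots,\psi_r$ be leading orthonormal eigenvectors of $\Gamma^{1/2}K\Gamma^{1/2}$, with eigenvalues $b_a$. Put $z_a=G_1\Gamma^{1/2}\psi_a$. Then $\sum_ab_a=h_r(G\Gamma G^*)$ and $\Sigma\succeq\sum_az_az_a^\top$. It thus suffices to show that for each $\gamma>0$ and large $n$,
$$\mathbb E|\Pi_1z_a|^2\ge b_a-(1+\gamma)\tau.$$
We drop the index $a$. We may assume that $(1+\gamma)\tau\le b\le C\tau$.

The vector $x=D^{1/2}z$ satisfies $G\Gamma G^*x=bx$ and $|x|^2=b$. By Lemma 3.1(iii), $|B^px-b^px|\le\eta\tau^p|x|$ for $p\le\ell$. Set $y=b^{-\ell}Hx$. Since $\mathbb EP_\ell=B^\ell$, we have $\mathbb E\langle y,z\rangle=(1+o(1))b$. Lemmas 3.2 and 6.1 give
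$$\mathbb E|y|^2\le(1+o(1))\,b\sum_{j\ge0}(\tau/b)^{2j}=\frac{(1+o(1))\,b}{1-\tau^2/b^2}.$$
By (6.3), $\mathbb E|y-\Pi_1y|^2\le Cb(1+\gamma)^{-2\ell}\log^4n=o(b)$. As $|z|^2\le Cb$, it follows that $\mathbb E\langle y,\Pi_1z\rangle=(1+o(1))b$. The Cauchy–Schwarz inequality now yields
$$\mathbb E|\Pi_1z|^2\ge\frac{(\mathbb E\langle y,\Pi_1z\rangle)^2}{\mathbb E|y|^2}\ge(1-o(1))\Big(b-\frac{\tau^2}b\Big)\ge b-\tau-o(\tau).\qquad\square$$

### 6.2 Proof of Theorem 2.4

*Upper bound.* Take $\theta=r$, so that $\rho=\rho_n(r)$. Let $k=k_n$, and let $w$ be $\varepsilon$-close to $w_s$. The loss is at most $C_0\rho$, so the complement of $\Omega_n$ is negligible.

Let $\hat\Sigma$ be the average of the matrices $A'=D^{-1/2}AD^{-1/2}$ over the third block. Let $\Pi_2$ be the projection on $r$ leading eigenvectors of the compression of $\hat\Sigma$ to the range of $\Pi_1$. Our estimator is the space of functions $\sum_jc_je_j(\hat F)$, with $c$ in the range of $\Pi_2$. This space is the range of $G_1^*\Pi_2$. By (6.1), $G_1^*\Pi_2G_1\preceq(1+\eta)\hat\Pi$, and therefore
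$$(1+\eta)\operatorname{tr}(\hat\Pi\Gamma)\ge\operatorname{tr}(\Pi_2\Sigma)\ge h_r(\Pi_1\Sigma\Pi_1)-2r\|\Pi_1(\hat\Sigma-\Sigma)\Pi_1\|. \tag{6.4}$$

For independent centered symmetric $d\times d$ matrices $Y_i$, we have (Tropp, 2016)
$$\mathbb E\Big\|\sum_iY_i\Big\|\le C\Big(\log(2d)\,\Big\|\sum_i\mathbb EY_i^2\Big\|\Big)^{1/2}+C\log(2d)\big(\mathbb E\max_i\|Y_i\|^2\big)^{1/2}.$$
We apply this to the third block, conditionally on all the other paths. The matrix $A'$ is a submatrix of the matrix $A$ associated with $w_1$. Thus (3.3) gives
$$\|\mathbb EA'-\Sigma\|\le\eta\tau,\qquad\big\|\mathbb E\big(\Pi_1(A'-\mathbb EA')\Pi_1\big)^2\big\|\le Cd_0.$$
Moreover $\|A'\|\le Ck(1+N_T)^2$, and $N_T$ has bounded exponential moments. Hence
$$\mathbb E\|\Pi_1(\hat\Sigma-\Sigma)\Pi_1\|\le C\Big(\frac{d_0\log n}{n_0}\Big)^{1/2}+\frac{Ck\log^3n}{n_0}+\eta\tau=o(\tau).$$
Combining this with (6.4), Lemma 6.2 and (4.2), the risk is at most
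$$\varepsilon C_0\rho+\frac\rho{4s+1}+r\tau+o(\rho),$$
uniformly on $\mathcal C_n$. By (4.1), $r\tau_s+\rho/(4s+1)=\rho$. Letting $\varepsilon\to0$ gives the upper bound.

*Lower bound.* We use a bounded second moment to rule out recovery, as in Banks et al. (2018). Take the prior of Section 4.1 with $\theta<\theta_2<r$. It is carried by $\mathcal C_n$. Write $\mathbb E_f$ for the average over the prior. Since $\|\hat\Pi\|_2\le\sqrt r$, Lemma 4.3 gives, for every estimator,
$$\mathbb E_f\mathbb E_0\big[\mathcal L_f\operatorname{tr}(\hat\Pi\Gamma_f)\big]\le\sqrt r\,\big(\mathbb E_0\|\mathbb E_f\mathcal L_f\Gamma_f\|_2^2\big)^{1/2}\le Cn^{-1/2}=o(\rho_n(r)).$$
The Bayes risk is thus at least $\rho_n(\theta)-o(\rho_n(r))$. As $\rho_n(\theta)/\rho_n(r)=(\theta/r)^{4s/(4s+1)}$, letting $\theta\uparrow r$ completes the proof. $\square$
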